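# THE QUADRATIC PRICE OF ORTHOGONAL LORA SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a subpolynomial factor, how much rank is needed to hold a stream of low-rank adapters in Frobenius-orthogonal form. Gram–Schmidt turns $T$ generic rank-$r$ adapters into residuals of total rank $rT(T+1)/2$, compared with $rT$ for the adapters themselves. A shared basis, like the one in COLORS, can reduce these ranks. We show that it must be almost quadratically large to change their order of growth. Under any online consolidation rule whose memory has dimension at most $r^2T^{2-\eta}$, the average residual has rank $\Omega_\eta(rT)$, whereas dimension $r^2T^2$ keeps every residual at rank at most $2r$. Consequently, every append-only orthogonal representation has total rank at least $rT^{2-o(1)}$. For rank-one adapters in the COLORS format, the worst-case cost is exactly $T(T+1)/2$, even when all tasks are known in advance. For atoms of bounded rank, the quadratic cost survives constant error: after only $O(d)$ random rank-one tasks in a $d\times d$ layer, a learner that can continue indefinitely must already hold $\Omega(d^2)$ atoms.

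## 1 INTRODUCTION AND BACKGROUND

A low-rank adapter (LoRA) stores a task in a few rank-one matrices (Hu et al., 2022). Continual learning methods often make adapters orthogonal to one another to limit interference (Wang et al., 2023; Liang & Li, 2024). These two properties conflict, because projecting one low-rank matrix off another usually adds their ranks.

COLORS (Anonymous, 2026) combines both properties in one representation. It keeps an append-only basis of orthonormal rank-one *atoms*, projects each new adapter off the stored directions, and saves the resulting *residual* in factored form. A consolidation rule then chooses further atoms. Its analysis notes that projection can raise the rank of a residual, but does not ask whether a better rule could prevent this.

A better rule could plausibly exist. Projecting off a larger subspace can lower the rank of a residual, and the rule may append any directions it likes. We therefore ask: *how much must be consolidated before orthogonal residuals stay low-rank?*

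The answer is quadratic in the number of tasks, up to a subpolynomial factor. We prove three results.

- **Theorem A** gives the threshold for generic streams of any rank and every online rule.
- **Theorem B** gives the exact worst-case cost for rank-one tasks, even with hindsight.
- **Theorem C** shows that the cost persists at constant reconstruction error.

The closest earlier results show that orthogonal tensor rank can strictly exceed tensor rank (Zeng, 2021), and that a certain entangled subspace supports no state with positive partial transpose (Johnston, 2013). We use Johnston's argument in Theorem B. We know of no earlier lower bound on residual rank that applies to all consolidation rules. Appendix B discusses prior work and the origins of our tools.

## 2 MODEL: ORTHOGONAL ADAPTER MEMORY

Fix one layer. Adapters $D_1,\dots,D_T\in\mathbb R^{o\times i}$ arrive in order, each of rank at most $r$. Inner products and norms of matrices are Frobenius unless marked otherwise. One unit of rank costs $o+i$ parameters, so separate adapters cost $rT$ units.

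### 2.1 Nested Memories

A *nested memory* is a chain of subspaces
$$\{0\}=\mathcal M_0\subseteq\mathcal M_1\subseteq\dots\subseteq\mathcal M_T,\qquad D_t\in\mathcal M_t,$$
where $\mathcal M_t$ is chosen before $D_{t+1}$ arrives. Let $Q_t$ be the orthogonal projector onto $\mathcal M_t^\perp$. The residual written at step $t$ is $Q_{t-1}D_t$. We track the memory dimension and the total residual rank:
$$N=\dim\mathcal M_T,\qquad \Sigma=\sum_{t=1}^T\operatorname{rank}(Q_{t-1}D_t).$$

COLORS in exact arithmetic is an instance. There $D_t$ is the product of the trained factors, and $\mathcal M_t$ is the span of all atoms and residuals after stage $t$. The model allows any promotion rule and atoms of any rank.

### 2.2 The Shared-Residual Format

A *format* for $D_1,\dots,D_T$ is a list of orthonormal rank-one atoms $A_1,\dots,A_c$ satisfying the following condition. Let $\Pi_m$ project off the first $m$ atoms. For every $t$ there is a $c_t\le c$ such that
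$$\langle \Pi_{c_t}D_t,\ \Pi_{c_t}D_s\rangle=0\qquad\text{for all }s<t. \tag{1}$$
The final residuals are $R_t=\Pi_cD_t$, and the *size* of the format is $c+\sum_t\operatorname{rank}R_t$.

Taking every $c_t=c$ gives Eq. (2) of COLORS, with mutually orthogonal residuals. Smaller values of $c_t$ allow the overlap that later promotions create. A format may be chosen with knowledge of the whole stream.

### 2.3 Two Quadratic Constructions

**Proposition 1 (Upper bounds).** *For every stream of adapters of rank at most $r$:*

*(a) there is an online, append-only list of at most $r\binom{T+1}{2}$ orthonormal rank-one atoms whose span contains each adapter on arrival;*

*(b) there is a nested memory with $N\le r^2T^2$ in which every residual has rank at most $2r$.*

## 3 CAN CONSOLIDATION KEEP STORAGE SMALL? A LOWER-BOUND ANALYSIS

We state the lower bounds here and prove all results in Appendix C.

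### 3.1 Generic Streams and the Quadratic Threshold

Call a random stream *generic of rank $r$* if $D_t=B_tC_t$ and, conditionally on the past, $(B_t,C_t)\in\mathbb R^{o\times r}\times\mathbb R^{r\times i}$ has a density. Independent Gaussian factors qualify. So do strongly related tasks with arbitrarily small Gaussian noise in their factors.

**Theorem A (Memory dimension against residual rank).** *Let the stream be generic of rank $r$, with $T\ge6$ and $o,i\ge rT$. For every nested memory, almost surely,*
$$\Sigma+\frac{7K}{r}N\ \ge\ \frac r8\,T^{\,2-1/\log_2K}\qquad\text{for every integer }K\ge2, \tag{2}$$
*and*
$$\Sigma+\frac TrN\ \ge\ r\binom{T-1}{2}. \tag{3}$$

**Corollary 1 (Gram–Schmidt is nearly optimal).** *Under the same assumptions, the following hold almost surely.*

*(a) If $N\le r^2T^{2-\eta}$ with $\eta>0$, then $\Sigma\ge\big(2^{-3-2/\eta}-14T^{-\eta/2}\big)\,rT^2$.*

*(b) Suppose an online, append-only list of mutually orthogonal matrices, of any ranks, spans each adapter on arrival. Then its total rank is at least*
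$$\tfrac1{128}\,rT^2\,2^{-2\sqrt{\log_2T}}.$$
*For $r\ge2$ it is also at least $\frac1{64}rT^{2-1/\log_2r}$.*

Part (a) and Proposition 1(b) place the threshold at exponent two. At any smaller exponent, the average residual rank grows linearly with $T$. Part (b) matches Proposition 1(a) up to a factor $T^{o(1)}$, and up to a constant when $T$ is at most a fixed power of $r$.

The bound is informative for short streams too. For 16 adapters of rank 32, inequality (3) forces any list in part (b) to have total rank at least 2240. Separate adapters use 512.

The proof looks at the directions added during a window of time. If there are few of them, then a single adapter of small rank can be chosen whose projection reproduces the combined residual of the whole window, up to a low-rank error. Small residual ranks therefore propagate from short windows to long ones. On the longest window this contradicts the fact that $D_1+\dots+D_t$ has rank $rt$.

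### 3.2 The Exact Price with Hindsight

Theorem A uses the learner's ignorance of future tasks. For rank-one atoms, orthogonality alone already has a quadratic cost.

**Theorem B (Exact worst case).** *Let $o,i\ge T\ge2$. Any $T$ rank-one adapters have a format of size at most $\binom{T+1}{2}$. There are $T$ rank-one adapters for which every format has size at least $\binom{T+1}{2}$ and contains at least $\binom T2$ atoms.*

Thus the online rule of Proposition 1(a) is exactly minimax optimal at rank one. Neither hindsight nor private residuals save a single unit in the worst case.

The hard adapters in Theorem B are nearly parallel. If the atoms alone must span the tasks, the cost remains quadratic for tasks that are arbitrarily close to orthogonal.

**Proposition 2 (Incoherent tasks).** *Let $T$ be even, $o,i\ge T$ and $\mu>0$. There are unit rank-one adapters with $|\langle D_s,D_t\rangle|\le\mu$ for $s\ne t$ such that every orthonormal rank-one list spanning them has at least $T(T+2)/4$ atoms.*

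At $\mu=0$ the tasks themselves are $T$ such atoms.

### 3.3 Constant Reconstruction Error

An *$(\epsilon,k)$-learner* receives unit rank-one adapters and maintains an append-only orthonormal list of atoms of rank at most $k$. It *succeeds* on a stream if each adapter is within distance $\epsilon$ of the span of the list before the next adapter arrives.

**Theorem C (Robust lower bounds).**

*(a) Unknown stream length. Let $0<\delta<1$, $o,i\ge d$ and $L=\lceil4\cdot10^5\,kd/\delta^3\rceil$. Draw $L$ adapters $a_tb_t^\top/d$ with independent uniform $a_t,b_t\in\{\pm1\}^d$. With probability at least $1-e^{-100\delta kd}$, every $(\epsilon,k)$-learner that succeeds on all streams holds at least*
$$\Big(1-\epsilon^2-\frac{\epsilon^2}{1-\delta}\Big)d^2$$
*atoms after these $L$ tasks.*

*(b) Known stream length. Let $C=3.2\cdot10^6$, and let $\ell\ge1$ be an integer with $(2\ell+1)\epsilon^2\le\frac12$. Suppose $o,i\ge T\ge Ck(\ell+1)$. There is a distribution on streams of length at most $T$ on which every $(\epsilon,k)$-learner that succeeds almost surely uses, in expectation, at least*
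$$\frac18\Big(\frac{T}{2Ck(\ell+1)}\Big)^{2-2^{1-\ell}}$$
*atoms.*

In part (a), with $k$ fixed and $\epsilon$ small, $O(d)$ tasks force almost as many atoms as a full basis of the layer. In part (b), a relative error of 10% gives the exponent $2-2^{-23}$. Private residuals satisfying (1) do not remove these bounds if tasks may repeat (Remark S1).

When both hindsight and constant error are allowed, we obtain a smaller polynomial gap.

**Proposition 3 (Hindsight and constant error).** *Fix $0\le\epsilon<1$ and let $o,i\ge T$. There are $T$ unit rank-one adapters such that every orthonormal rank-one list whose span is within $\epsilon$ of each of them has at least $T^{\log_912-o(1)}$ atoms. Here $\log_912>1.13$.*

## 4 DISCUSSION AND LIMITATIONS

The bounds concern orthogonal directions that are stored explicitly in factored form. Keeping the unprojected factors together with a triangular matrix of Gram–Schmidt coefficients costs only $rT(o+i)+O(T^2)$ numbers. COLORS uses such a form during training, and our results are a reason to use it for storage as well. They do not contradict its reported savings, which compare reduced-rank training with separate adapters of higher rank.

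Two gaps remain. We do not know whether the factor $2^{2\sqrt{\log_2T}}$ in Corollary 1(b) can be removed. With hindsight and constant error, we have placed the exponent only between $\log_912$ and $2$.

Theorem A concerns exact rank at the time a residual is written, and does not bound numerical rank after truncation. The constants in Theorem C are large, so its content is asymptotic. All results measure reconstruction of weights rather than task loss.

## REFERENCES

A. Ambainis, A. W. Harrow, and M. B. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. arXiv:0910.0472, 2009.

S. A. Amitsur. Generalized polynomial identities and pivotal monomials. *Trans. Amer. Math. Soc.*, 114:210–226, 1965.

Anonymous. COLORS: Continual learning with consolidated orthogonal LoRA subspaces. arXiv:2612.17876, 2026.

C. H. Bennett, D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin, and B. M. Terhal. Unextendible product bases and bound entanglement. *Phys. Rev. Lett.*, 82:5385, 1999.

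M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.*, 351:1257–1275, 1999.

T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.*, 43:102–138, 2015.

O. Coulaud, L. Giraud, and M. Iannacito. On some orthogonalization schemes in Tensor Train format. arXiv:2211.08770, 2022.

D. P. DiVincenzo, D. W. Leung, and B. M. Terhal. Quantum data hiding. arXiv:quant-ph/0103098, 2001.

T. Eggeling and R. F. Werner. Hiding classical data in multi-partite quantum states. arXiv:quant-ph/0203004, 2002.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

N. Johnston. Non-positive partial transpose subspaces can be as large as any entangled subspace. arXiv:1305.0257, 2013.

T. G. Kolda. Orthogonal tensor decompositions. *SIAM J. Matrix Anal. Appl.*, 23:243–255, 2001.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

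M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y.-S. Liang and W.-J. Li. InfLoRA: Interference-free low-rank adaptation for continual learning. In *CVPR*, 2024.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Y. Nakatsukasa, T. Soma, and A. Uschmajew. Finding a low-rank basis in a matrix subspace. arXiv:1503.08601, 2015.

D. Palitta and P. Kürschner. On the convergence of Krylov methods with low-rank truncations. arXiv:1909.01226, 2019.

K. R. Parthasarathy. On the maximal dimension of a completely entangled subspace for finite level quantum systems. *Proc. Indian Acad. Sci. Math. Sci.*, 114:365–374, 2004.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Wang et al. Orthogonal subspace learning for language model continual learning. In *Findings of EMNLP*, 2023.

C. Zeng. Rank properties and computational methods for orthogonal tensor decompositions. arXiv:2103.07053, 2021.

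## A APPENDIX ORGANIZATION

1. **Related work.** Appendix B compares our results with earlier ones and identifies the borrowed tools.
2. **Proofs.** Appendix C states the standard facts we use, then proves the results in the order of the main text.

## B RELATED WORK

**Orthogonalizing low-rank matrices.** Rank growth under Gram–Schmidt is familiar in low-rank Krylov and tensor-train methods, where it is controlled by truncation (Palitta & Kürschner, 2019; Coulaud et al., 2022). Those works analyze particular procedures. Nakatsukasa et al. (2015) seek a low-rank basis of a fixed subspace, without orthogonality. Theorem A covers every online procedure, including those that enlarge the subspace. The perturbation step in Lemma S1 comes from the theory of locally linearly dependent operators (Amitsur, 1965; Brešar & Šemrl, 1999). What we add is its use for orthogonal projections and the recursion over time windows.

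**Orthogonal tensor rank.** Kolda (2001) studied decompositions of one tensor into orthogonal rank-one terms. Zeng (2021) proved that their minimum length can strictly exceed the rank, is lower semicontinuous, and is bounded by a count of fibers. Proposition 1(a) is an online, triangular version of that count, and Theorem B uses the same kind of compactness. Our quantity is different because the atoms must be orthogonal as matrices.

**Orthogonal product vectors.** An orthonormal rank-one list may admit no rank-one extension even when it is not a basis. This is the phenomenon of unextendible product bases, whose complementary projectors have positive partial transpose (Bennett et al., 1999). Parthasarathy (2004) used Vandermonde product vectors to construct completely entangled subspaces. Johnston (2013) proved that the matrices with zero anti-diagonal sums support no state with positive partial transpose. Lemma S3 is his argument, stopped at a chosen anti-diagonal. We add the degeneration that yields the exact count with residuals, and the nearly orthogonal instance of Proposition 2.

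**Random rank-one measurements and data hiding.** Lemma S4 is a standard type of lower isometry estimate (Cai & Zhang, 2015; Koltchinskii & Mendelson, 2015), proved here in the form we need. The idea that roughly $d$ random product states are hard to identify by local measurements appears in a scheme of Leung and Winter, described by Ambainis et al. (2009). Theorem C turns a related effect into a storage bound by testing the learner on later tasks. Proposition 3 uses the partial transpose of the symmetric projector, as in work on data hiding (DiVincenzo et al., 2001; Eggeling & Werner, 2002).

## C FORMAL PROOFS AND THEORETICAL SETUP

### C.1 Setup and Standard Facts

We write $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$. Smaller matrices are padded with zeros to size $o\times i$, while atoms may use the entire layer. The "past" in the definition of a generic stream includes the learner's random choices so far.

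Only Lemma S4 uses the following three facts.

**Symmetrization and contraction** (Ledoux & Talagrand, 1991). Let $Z_1,\dots,Z_L$ be independent copies of a bounded process $Z(X)$, let $\phi$ be $\Lambda$-Lipschitz with $\phi(0)=0$, and let $\sigma_t$ be independent uniform signs. Then
$$\mathbb E\sup_X\Big[\mathbb E\phi(Z(X))-\frac1L\sum_t\phi(Z_t(X))\Big]\le\frac{2\Lambda}{L}\,\mathbb E\sup_X\sum_t\sigma_tZ_t(X).$$

**Bounded differences** (McDiarmid, 1989). Suppose a function of $L$ independent variables changes by at most $\beta$ when one variable changes. Then it exceeds its mean by $x>0$ with probability at most $\exp(-2x^2/(L\beta^2))$.

**Nets** (Vershynin, 2018, Ch. 4). The unit sphere of $\mathbb R^d$ has a $\frac14$-net of at most $9^d$ points. For $S\in\mathbb R^{d\times d}$, we have $\|S\|_{\rm op}\le2\max u^\top Sv$, with $u,v$ ranging over this net.

### C.2 Upper Bounds

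*Proof of Proposition 1.* Let $U_t$ and $V_t$ be the sums of the column spaces and of the row spaces of $D_1,\dots,D_t$. Both have dimension at most $rt$.

(a) Maintain an orthonormal basis $(u_j)$ of $U_t$, extending it as tasks arrive. For each $j$ maintain an orthonormal list $(v_{jm})_m$ in $\mathbb R^i$. The atoms $u_jv_{jm}^\top$ are orthonormal. When $D_t$ arrives, extend list $j$ by at most one vector so that its span contains $D_t^\top u_j$. Then $D_t=\sum_ju_j(D_t^\top u_j)^\top$ lies in the atom span. Step $t$ adds at most $rt$ atoms.

(b) Let $\mathcal M_t$ consist of all matrices with column space in $U_t$ and row space in $V_t$. Its dimension is at most $r^2t^2$. The residual $D_t-P_{U_{t-1}}D_tP_{V_{t-1}}$ has rank at most $2r$. □

### C.3 Residual Rank on Generic Streams

The first lemma says that every element of a small subspace is close in rank to the projection of a low-rank matrix.

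**Lemma S1 (Low-rank lifting).** *Let $\mathcal V\subseteq\mathbb R^{o\times i}$ be a subspace of dimension $m$, and let $s\ge1$ be an integer. For every $X\in\mathcal V$ there is a matrix $D$ of rank at most $s$ with $\operatorname{rank}(X-P_{\mathcal V}D)\le m/s$.*

*Proof of Lemma S1.* Put $\mathcal K_0=\mathcal V$. For $p=1,\dots,s$, choose $b_p\in\mathbb R^i$ to maximize the dimension of
$$W_p=\{Yb_p:Y\in\mathcal K_{p-1}\},$$
and set $\mathcal K_p=\{Y\in\mathcal K_{p-1}:Yb_p=0\}$. Since $\dim W_p=\dim\mathcal K_{p-1}-\dim\mathcal K_p$, some $p\le s$ has $\dim W_p\le m/s$. Fix this $p$.

We claim that every $Y\in\mathcal K_p$ has range in $W_p$. Suppose instead that $Yz\notin W_p$. Choose $Y_1,\dots,Y_h\in\mathcal K_{p-1}$ so that the vectors $Y_jb_p$ form a basis of $W_p$. The vectors
$$Y_1(b_p+\lambda z),\ \dots,\ Y_h(b_p+\lambda z),\ Yz$$
are independent at $\lambda=0$, and hence for small $\lambda\neq0$. Also $Yz=\lambda^{-1}Y(b_p+\lambda z)$. So $b_p+\lambda z$ gives a larger dimension than $b_p$, a contradiction. Every element of $\mathcal K_p$ therefore has rank at most $m/s$.

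Let $\mathcal L=\{\sum_{q\le p}a_qb_q^\top:a_q\in\mathbb R^o\}$. A matrix $Y\in\mathcal V$ is orthogonal to $P_{\mathcal V}\mathcal L$ exactly when it is orthogonal to $\mathcal L$, that is, when $Yb_q=0$ for all $q\le p$. Hence $\mathcal V=P_{\mathcal V}\mathcal L\oplus\mathcal K_p$. Write $X=P_{\mathcal V}D+Y$ with $D\in\mathcal L$ and $Y\in\mathcal K_p$. □

For a nested memory, define
$$N_t=\dim\mathcal M_t,\qquad \psi_t(s)=\max\{\operatorname{rank}(Q_tD):\operatorname{rank}D\le s\}.$$

**Lemma S2 (Window inequality).** *On a generic stream of rank $r$, almost surely $\Sigma=\sum_{t=0}^{T-1}\psi_t(r)$, and for all integers $t\ge0$ and $w,s\ge1$ with $t+w\le T$,*
$$\psi_t(rw)\le\psi_t(s)+\psi_{t+w}(s)+\frac{N_{t+w}-N_t}{s}. \tag{4}$$

*Proof of Lemma S2.* Condition on the past at time $t$, which fixes $Q_t$. Set
$$X=Q_t(D_{t+1}+\dots+D_{t+w}).$$
As the factors of these $w$ adapters vary, their sum ranges over all matrices of rank at most $rw$. So some minor of $X$ of order $\psi_t(rw)$ is a nonzero polynomial in the factors. Substitute the tasks one at a time. Each has a conditional density, so the polynomial almost surely stays nonzero. Hence $\operatorname{rank}X=\psi_t(rw)$ almost surely, simultaneously for the finitely many pairs $(t,w)$. The case $w=1$ gives the formula for $\Sigma$.

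Let $\mathcal V=\mathcal M_{t+w}\cap\mathcal M_t^\perp$. Then $X\in\mathcal V$, $\dim\mathcal V=N_{t+w}-N_t$ and $P_{\mathcal V}=Q_t-Q_{t+w}$. Lemma S1 gives
$$X=Q_tD-Q_{t+w}D+Y,\qquad \operatorname{rank}D\le s,\qquad\operatorname{rank}Y\le\frac{N_{t+w}-N_t}{s}.$$
Subadditivity of rank gives (4). The matrix $D$ may depend on the whole window, since $\psi$ is a maximum over all matrices of the given rank. □

*Proof of Theorem A.* We bound the sum of $\psi_t(s)$ over $t$ from below at a large scale $s$, and from above by passing through smaller scales.

*The initial window.* Since $Q_0=I$ and $o,i\ge rT$, we have $\psi_0(rt)=rt$ and $\psi_0(s)\le s$. Applying (4) to the window from $0$ to $t$ gives
$$\psi_t(s)\ge rt-s-N/s. \tag{5}$$
Taking $s=r$ and summing over $1\le t\le T-1$ proves (3).

*Passing between scales.* Let $\ell\ge0$ be the largest integer with $K^\ell\le T/6$. Define
$$T_0=T,\qquad T_j=T_{j-1}-K^j\ \ (1\le j\le\ell),\qquad \Psi_j=\sum_{t=0}^{T_j-1}\psi_t(rK^j).$$
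Then $\Psi_0=\Sigma$. Apply (4) with $w=K^j$ and $s=rK^{j-1}$, and sum over $0\le t<T_j$. Both $t$ and $t+w$ are below $T_{j-1}$. Each one-step increment of $N_t$ belongs to at most $w$ windows. Therefore
$$\Psi_j\le2\Psi_{j-1}+\frac{wN}{s}=2\Psi_{j-1}+\frac{KN}{r}.$$
Iterating gives
$$\Psi_\ell\le2^\ell\big(\Sigma+KN/r\big). \tag{6}$$

*The largest scale.* Put $w=K^\ell$. Since $\sum_{j=1}^{\ell}K^j\le2w-2$, we have $T_\ell-w\ge T-3w+2\ge T/2+2$. Maximality of $\ell$ gives $T/w<6K$. Summing (5) with $s=rw$ over $w\le t<T_\ell$ yields
$$\Psi_\ell\ge r\binom{T_\ell-w}{2}-\frac{TN}{rw}\ge\frac{rT^2}{8}-\frac{6KN}{r}.$$
Together with (6), this gives $rT^2/8\le2^\ell(\Sigma+7KN/r)$. Finally $2^\ell\le T^{1/\log_2K}$, which proves (2). □

*Proof of Corollary 1.* For (a), take $K=\lceil T^{\eta/2}\rceil$ in (2). Then $K\le2T^{\eta/2}$ and $T^{1/\log_2K}\le2^{2/\eta}$.

For (b), let $\mathcal M_t$ be the span of the list after step $t$, and let $S$ be the final total rank. Clearly $N\le S$. By orthogonality, $Q_{t-1}D_t$ is a combination of the matrices appended at step $t$, so $\Sigma\le S$. For $K=\lceil2^{\sqrt{\log_2T}}\rceil$, the left side of (2) is at most $8KS\le16\cdot2^{\sqrt{\log_2T}}S$, and $T^{1/\log_2K}\le2^{\sqrt{\log_2T}}$. For $K=r$, the left side is at most $8S$. □

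### C.4 The Exact Worst Case

Every format satisfies
$$\|R_t\|\le\operatorname{dist}\big(D_t,\ \operatorname{span}\{D_s:s<t\}\big). \tag{7}$$
To see this, put $R=\Pi_{c_t}D_t$. By (1), $R$ is orthogonal to every $Y$ in that span. So $\|R\|^2=\langle R,D_t-Y\rangle\le\|R\|\,\|D_t-Y\|$. Also $\|R_t\|\le\|R\|$.

**Lemma S3 (Anti-diagonal forcing, after Johnston).** *Let $Q$ project off a list of orthonormal rank-one atoms. Let $e_0,e_1,\dots\in\mathbb R^o$ and $f_0,f_1,\dots\in\mathbb R^i$ be any two finite sequences. Put $E_{pq}=e_pf_q^\top$ and $H_m=\sum_{p+q=m}E_{pq}$. Suppose $QH_m=0$ for all $m<n$. Then $QE_{pq}=0$ whenever $p+q<n$, and the matrices $QE_{pq}$ with $p+q=n$ are mutually orthogonal.*

*Proof of Lemma S3.* Write the atoms as $u_jv_j^\top$. Then
$$\langle QE_{pq},QE_{p'q'}\rangle=\langle e_p,e_{p'}\rangle\langle f_q,f_{q'}\rangle-\sum_j\langle u_j,e_p\rangle\langle u_j,e_{p'}\rangle\langle v_j,f_q\rangle\langle v_j,f_{q'}\rangle.$$
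This expression is unchanged when $q$ and $q'$ are exchanged.

Suppose $QE_{pq}=0$ whenever $p+q<m$, which is vacuous for $m=0$. If $p+q=p'+q'=m$ and $p<p'$, then $p+q'<m$. Hence
$$\langle QE_{pq},QE_{p'q'}\rangle=\langle QE_{pq'},QE_{p'q}\rangle=0.$$
If $m<n$, these mutually orthogonal matrices sum to $QH_m=0$, so each vanishes. Induction on $m$ proves both claims. □

*Proof of Theorem B.* Proposition 1(a) gives the upper bound, with all residuals zero.

*The instance.* Index coordinates from zero. Let $E_{pq}$, for $0\le p,q<T$, be the matrix units, and define $H_m$ as in Lemma S3. Set
$$\gamma(x)=(1,x,\dots,x^{T-1})^\top,\qquad D(x)=\gamma(x)\gamma(x)^\top=\sum_mx^mH_m.$$
For $0<\xi\le\frac12$, take $D_t=D(x_t)$, where
$$x_1=0,\qquad x_t=\xi^{\,2^{T-t}}\quad(2\le t\le T).$$
For $2\le t<s\le T$ we have $x_s-x_t\ge x_s/2$. For $2\le t\le T$ we have $\prod_{s>t}x_s=x_t/\xi$.

We show that both lower bounds hold for all sufficiently small $\xi$. Otherwise there are formats violating one of them along a sequence $\xi\to0$. Pass to a subsequence on which the atom count $c$ and the total residual rank $\sigma$ are constant, and the atoms converge. The limiting atoms are orthonormal and have rank one. Let $Q$ project off them, so that $\Pi_c\to Q$.

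*Forcing the first $T-1$ anti-diagonals.* Write $D[\,\cdots]$ for divided differences. A divided difference on $m+1$ of the nodes tends to $H_m$ as $\xi\to0$. Newton's interpolation formula shows that $D_t$ differs from a combination of $D_1,\dots,D_{t-1}$ by $D[x_1,\dots,x_t]\prod_{s<t}(x_t-x_s)$. By (7),
$$\|R_t\|\le C_T\prod_{s<t}(x_t-x_s),$$
with $C_T$ independent of $\xi$. For $0\le m\le T-2$, the explicit formula for divided differences now gives
$$
\begin{aligned}
\|\Pi_cD[x_2,\dots,x_{m+2}]\|
&\le\sum_{t=2}^{m+2}\frac{\|R_t\|}{\prod_{2\le s\le m+2,\ s\ne t}|x_t-x_s|}\\
&\le C_T\sum_{t=2}^{m+2}\frac{x_t}{\prod_{t<s\le m+2}(x_s-x_t)}
\ \le\ C_T\,T\,2^T\xi .
\end{aligned}
$$
In the limit, $QH_m=0$ for all $m\le T-2$.

By Lemma S3, $Q$ annihilates the $\binom T2$ matrix units with $p+q\le T-2$. Let $h$ be the number of units with $p+q=T-1$ that $Q$ does not annihilate. Since $\dim\ker Q=c$,
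$$c\ge\binom T2+T-h. \tag{8}$$

*The last anti-diagonal.* Put $Z=QH_{T-1}$, so that $Z_{pq}=\langle QE_{pq},QH_{T-1}\rangle$. By Lemma S3, this entry is zero for $p+q<T-1$ and equals $\|QE_{pq}\|^2$ for $p+q=T-1$. The rows and columns through the $h$ nonzero anti-diagonal entries form a nonsingular triangular submatrix, after reversing the columns. So $\operatorname{rank}Z\ge h$.

On the other hand, $Z$ is the limit of $\Pi_cD[x_1,\dots,x_T]$. Each of these matrices is a linear combination of $R_1,\dots,R_T$, and so has rank at most $\sigma$. Rank cannot increase in a limit, so $\sigma\ge h$.

With (8) and $h\le T$, we obtain $c\ge\binom T2$ and $c+\sigma\ge\binom{T+1}2$. This is a contradiction. □

*Proof of Proposition 2.* Write $T=2d$. Let $a(\theta)\in\mathbb R^d$ have coordinates $\sqrt2\cos j\theta$ and $\sqrt2\sin j\theta$ for $0<j\le d-1$ with $j\equiv d-1\pmod 2$, together with the constant $1$ if $d$ is odd. These functions form a basis of the homogeneous polynomials of degree $d-1$ in $(\cos\theta,\sin\theta)$. Summing a geometric series gives
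$$\langle a(\theta),a(\theta')\rangle=\frac{\sin d(\theta-\theta')}{\sin(\theta-\theta')}.$$
Let $b(\theta)\in\mathbb R^{d+1}$ have first coordinates $\cos d\theta$ and $\sin d\theta$. Its other coordinates are $\xi>0$ times $d-1$ fixed polynomials that complete these two to a basis in degree $d$.

Take $\theta_t=\pi t/(2d)$ for $1\le t\le 2d$, and let $D_t$ be the normalization of $a(\theta_t)b(\theta_t)^\top$. If $s\ne t$ have the same parity, the left factors are orthogonal. If their parities differ, the inner product of the normalized right factors tends to $\cos(\pi(s-t)/2)=0$ as $\xi\to0$. Fix $\xi>0$ small enough that all overlaps are at most $\mu$.

There are bases $(e_p)$ of $\mathbb R^d$ and $(f_q)$ of $\mathbb R^{d+1}$ with
$$a(\theta)=\sum_p\sin^p\theta\,\cos^{d-1-p}\theta\ e_p,\qquad b(\theta)=\sum_q\sin^q\theta\,\cos^{d-q}\theta\ f_q.$$
In the notation of Lemma S3,
$$a(\theta)b(\theta)^\top=\sum_{m=0}^{2d-1}\sin^m\theta\,\cos^{2d-1-m}\theta\ H_m.$$
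The $2d$ angles are distinct modulo $\pi$, so this homogeneous Vandermonde system is invertible. Any atom span containing the tasks therefore contains every $H_m$. By Lemma S3 it contains all $d(d+1)=T(T+2)/4$ linearly independent matrices $e_pf_q^\top$. □

### C.5 Lower Bounds at Constant Error

A *block* $B$ of side $d$ is the product of a set of $d$ row indices and a set of $d$ column indices. Write $X|_B$ for the corresponding submatrix. Unit matrices $D_1,\dots,D_L$ supported on $B$ are *$(\delta,k)$-spread* if
$$\frac1L\sum_{t=1}^L\langle D_t,X\rangle^2\ge(1-\delta)\frac{\|X|_B\|^2}{d^2}\qquad\text{whenever }\operatorname{rank}X\le k.$$

**Lemma S4 (Random tasks are spread).** *The adapters in Theorem C(a) are $(\delta,k)$-spread with probability at least $1-e^{-100\delta kd}$.*

*Proof of Lemma S4.* Taking a submatrix does not increase rank. It therefore suffices to treat unit matrices $X\in\mathbb R^{d\times d}$ of rank at most $k$. Put $Z_t(X)=a_t^\top Xb_t$.

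For a uniform sign vector $a$ we have $\mathbb E\langle a,v\rangle^4\le3\|v\|^4$. Applying this to $a_t$, and then to $b_t$ row by row with Minkowski's inequality, gives $\mathbb EZ_t^4\le9$. Also $\mathbb EZ_t^2=1$. Set $H^2=27/\delta$ and $\phi(z)=\min(z^2,H^2)$. Then $\phi$ is $2H$-Lipschitz. Since $\phi(z)\ge z^2-z^4/H^2$, we have $\mathbb E\phi(Z_t)\ge1-\delta/3$.

Let $S=\sum_ta_tb_t^\top$. For unit vectors $u,v$ and $\lambda^2\le\frac12$, comparison of signs with Gaussians gives
$$\mathbb Ee^{\lambda\langle a_t,u\rangle\langle b_t,v\rangle}\le\mathbb Ee^{\lambda^2\langle a_t,u\rangle^2/2}\le(1-\lambda^2)^{-1/2}\le e^{\lambda^2}.$$
There are at most $81^d\le e^{4.5d}$ pairs of net points. Jensen's inequality with $\lambda=\sqrt{4.5d/L}$ yields
$$\mathbb E\|S\|_{\rm op}\le\frac{2(4.5d+L\lambda^2)}{\lambda}\le9\sqrt{dL}.$$

Let $\Delta=\sup_X\big[\mathbb E\phi(Z_1(X))-\frac1L\sum_t\phi(Z_t(X))\big]$. The matrix $\sum_t\sigma_ta_tb_t^\top$ has the same law as $S$, and $\langle S,X\rangle\le\sqrt k\,\|S\|_{\rm op}$. Symmetrization and contraction give
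$$\mathbb E\Delta\le36H\sqrt{kd/L}\le\delta/3.$$
Changing one task changes $\Delta$ by at most $H^2/L$. Hence
$$\Pr(\Delta>2\delta/3)\le\exp(-2\delta^4L/6561)\le e^{-100\delta kd}.$$
Outside this event, $\frac1L\sum_tZ_t(X)^2\ge1-\delta$ for every $X$. Dividing by $d^2$ proves the lemma. □

For an orthonormal list of atoms with projector $P$, define the *fill* of a block $B$ of side $d$ by
$$f(B)=\frac1{d^2}\sum_{\text{atoms }A}\|A|_B\|^2.$$
It equals the average of $\|PE\|^2$ over the matrix units $E$ in $B$. The list has at least $d^2f(B)$ atoms.

**Lemma S5 (A spread family limits later fill).** *Suppose each member of a $(\delta,k)$-spread family on $B$ is within $\epsilon$ of the current atom span. Then all later atoms of rank at most $k$ together increase $f(B)$ by at most $\epsilon^2/(1-\delta)$.*

*Proof of Lemma S5.* The later atoms are orthonormal and orthogonal to the current span. Bessel's inequality gives $\sum_{A\text{ later}}\langle D_t,A\rangle^2\le\epsilon^2$ for every member $D_t$ of the family. Average over $t$ and apply the spread inequality to each $A$. □

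*Proof of Theorem C.* (a) Suppose the tasks are spread, and let $f_0$ be the fill of their block after they have been processed. Continue the stream with the $d^2$ matrix units of the block. Success forces the final fill to be at least $1-\epsilon^2$. By Lemma S5, $f_0\ge1-\epsilon^2-\epsilon^2/(1-\delta)$. Lemma S4 gives the stated probability.

(b) The continuation in (a) is too long, so we replace it by a sequence of tests on shrinking blocks.

*Block sizes.* Let $s\ge0$ be the largest integer with $Ck(\ell+1)2^s\le T$. Define
$$n_\ell=0,\qquad n_{j-1}=\lfloor(s+n_j)/2\rfloor,\qquad d_j=2^{n_j}.$$
Then $d_j$ divides $d_{j-1}$, and both $d_0$ and $d_{j-1}^2/d_j$ are at most $2^s$. Also $s-n_0=\lceil s/2^\ell\rceil$, so
$$d_0^2\ge\tfrac14(2^s)^{2-2^{1-\ell}}. \tag{9}$$
By Lemma S4, every block of side $d$ has a $(\frac12,k)$-spread family of $Ckd$ rank-one tasks. Fix one for each block.

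*The stream.* Round $0$ presents the family of a block $B_0$ of side $d_0$. For $1\le j\le\ell$, round $j$ partitions $B_{j-1}$ into blocks of side $d_j$ and presents the family of each. After that round, choose $B_j$ uniformly among these blocks. Round $0$ has $Ckd_0$ tasks and round $j$ has $Ckd_{j-1}^2/d_j$ tasks. The total length is at most $T$.

*The fill.* Let $f_j$ be the fill of $B_j$ at the end of round $j$. Given everything before the choice of $B_j$, the mean of $f_j$ is the current fill of $B_{j-1}$. The family of $B_{j-1}$ was processed in round $j-1$. Lemma S5 therefore gives
$$\mathbb Ef_j\le\mathbb Ef_{j-1}+2\epsilon^2.$$
The block $B_\ell$ is a single entry, whose matrix unit has been presented up to sign. So $f_\ell\ge1-\epsilon^2$, and
$$\mathbb Ef_0\ge1-(2\ell+1)\epsilon^2\ge\tfrac12.$$
The expected number of atoms is at least $d_0^2/2$. Inequality (9) and $2^s>T/(2Ck(\ell+1))$ finish the proof. □

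**Remark S1 (Private residuals).** Suppose a learner with append-only atoms stores $\epsilon$-approximations of its tasks in a format satisfying (1), with residuals of unrestricted rank. Present every task twice. The two stored copies are within $2\epsilon$ of each other. By (7), the second is within $2\epsilon$ of the atom span, so the task is within $3\epsilon$. The atoms alone thus form a $(3\epsilon,1)$-learner. Theorem C applies with $3\epsilon$ in place of $\epsilon$ and twice as many tasks.

*Proof of Proposition 3.* Put $\theta=1-\epsilon^2$. Let $z=z_1\otimes\dots\otimes z_n\in\mathbb C^{2^n}$, where the $z_j$ are independent uniform unit vectors in $\mathbb C^2$. Define
$$\rho=\mathbb E\,(z\otimes z)(z\otimes z)^*,\qquad\rho'=\mathbb E\,(z\otimes\bar z)(z\otimes\bar z)^*.$$

*The tasks.* All vectors $z\otimes z$ lie in one subspace of dimension $3^n$, because each $z_j\otimes z_j$ is symmetric. Let $\widehat\rho$ be the empirical version of $\rho$ from $L=\lceil4\cdot3^n/\theta^2\rceil$ independent samples. Since $\mathbb E\|\widehat\rho-\rho\|^2\le1/L$, we may fix samples for which the trace norm satisfies
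$$\|\widehat\rho-\rho\|_1\le\sqrt{3^n/L}\le\theta/2.$$
For each sample $z$, take as tasks the normalizations of the nonzero matrices $xy^\top$, where each of $x,y$ is $\operatorname{Re}z$ or $\operatorname{Im}z$. There are at most $4L$ tasks.

*Passing from $\rho$ to $\rho'$.* Identify $uv^\top$ with $u\otimes v$. Let $P$ project onto $c$ orthonormal real rank-one atoms whose span is within $\epsilon$ of every task. For real $u,v$,
$$|\langle u\otimes v,z\otimes z\rangle|^2=|\langle u\otimes v,z\otimes\bar z\rangle|^2=\sum_{x,y}\langle u,x\rangle^2\langle v,y\rangle^2,$$
where the sum runs over the four choices of $(x,y)$. Sum this identity over the atoms. For each sample, the right side becomes $\sum_{x,y}\|P(xy^\top)\|^2\ge\theta\sum_{x,y}\|x\|^2\|y\|^2=\theta$. Hence $\operatorname{tr}(P\widehat\rho)\ge\theta$, and
$$\operatorname{tr}(P\rho')=\operatorname{tr}(P\rho)\ge\theta/2.$$

*The spectrum of $\rho'$.* For $n=1$, unitary invariance gives $\rho=(I+F)/6$, where $F$ swaps the two factors. Transposing the second factor gives $\rho'=(I+ww^*)/6$ with $w=e_0\otimes e_0+e_1\otimes e_1$. Its eigenvalues are $\frac12,\frac16,\frac16,\frac16$.

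For general $n$, $\rho'$ is the $n$-th tensor power of this matrix, up to reordering factors. Its eigenvalues equal to $3^j/6^n$ have total weight $\binom nj2^{-n}$. By Chebyshev's inequality, those with $j>n/2+\sqrt{n/\theta}$ have total weight at most $\theta/4$. Therefore
$$\frac\theta2\le\frac\theta4+c\,\frac{3^{\,n/2+\sqrt{n/\theta}}}{6^n},\qquad\text{so}\qquad c\ge\frac\theta4\,12^{n/2}\,3^{-\sqrt{n/\theta}}.$$

Take the largest $n$ with $4L\le T$, and repeat tasks to reach length $T$. Then $n=\log_3T-O_\theta(1)$, so $c\ge T^{\log_912-o(1)}$. □
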